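\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\mathrm{sat}}

\begin{document}

\title{Extremal Graphs and Sharp Limits for the Separation of Identical Passive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical passive agents coupled by identical controllers can settle at different outputs. We ask how far apart they can be driven when only the graph may be chosen. For $n$ agents with output-strict passivity index $\rho$, we show that no oriented graph moves a steady-state output by more than $(12\sigma n/\rho)^{1/3}$, where $\sigma$ is a moment of the controller's steady-state relation, assumed finite. The constant $12$ is halved if the agents are linear at steady-state, and halved again if the controller satisfies a concavity condition. Each of the four constants is optimal for its class. When both conditions hold, we find for every $n$ one graph whose output majorizes the output of every other graph, and we characterize all limiting output profiles by a differential inequality.
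\end{abstract}

\section{Introduction}
Passivity is a standard tool for the analysis of multi-agent systems \cite{Arcak}. For maximally equilibrium independent passive (MEIP) agents and controllers, it reduces the study of steady-states to network optimization \cite{Burger}. Sharf and Zelazo \cite{SZ} used this reduction to study clustering in \emph{weakly homogeneous} networks, in which all agents share one steady-state relation and all controllers share another. They observed that such a network need not reach consensus when the controller is not odd. In their example, five identical agents on an oriented $K_{2,3}$ form two clusters one unit apart.

Later work constructed graphs with prescribed cluster sizes and bounded their number of edges \cite{SZ2,SZ3}. Like the literature on equitable partitions \cite{Schaub,NSS}, it concerns \emph{which} agents agree. We ask by \emph{how much} they can disagree. Given $n$ copies of an agent and a fixed controller, which graph separates the outputs the most, and how large is the separation? The answer limits every synthesis procedure that uses the given components. Our contributions are as follows.
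\begin{itemize}
\item For output-strictly MEIP agents and MEIP controllers with a finite moment $\sigma$, we prove a bound of order $n^{1/3}$ on the outputs. It holds for every $n$ and every oriented graph. We determine the best constant for four classes of components.
\item For linear agents and concave controllers (Definition \ref{def.classes}), we solve the extremal problem exactly. One graph, computed by a convex program, maximizes the largest output, the spread and the variance simultaneously. It has no symmetry. In contrast, the best constant over all controllers is approached by highly symmetric layered graphs.
\item For linear agents and concave controllers with finite $\sigma$, we determine every output profile that can be obtained at the scale $n^{1/3}$ by choosing the graph.
\end{itemize}

The closest extremal result we know is Landau's theorem \cite{Landau}, by which the score sequence of a transitive tournament majorizes that of any other tournament. This corresponds to a constant controller, for which the edge signals do not depend on the outputs. Other controllers give known ranking methods, such as SpringRank \cite{Spring} and the regularized Bradley--Terry estimator. The entrywise bounds we know for the latter, e.g. \cite{Li}, concern statistical error on a given graph.

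Our extremal output is an equilibrium of repelling particles on a line. Continuum limits of such equilibria are known, see \cite{Geers}, but there all pairs interact and no graph is optimized. We borrow the idea of comparing partial sums with a parabolic profile from the porous medium equation \cite{Vazquez}, and the touching argument from the theory of viscosity solutions.

Section \ref{sec.back} describes the model. Section \ref{sec.main} contains the main results, and Section \ref{sec.cases} applies them to examples.

\paragraph*{Notations}
An oriented graph $\G$ on $\{1,\dots,n\}$ has no loops and at most one edge between any two vertices. It need not be connected. Its incidence matrix $\E$ has $\E_{ie}=1$ and $\E_{je}=-1$ for $e=(i,j)$, and zeros elsewhere. We write $x_+=\max(x,0)$, and $\sat$ for the projection onto $[-1,1]$. For nonincreasing vectors $x,y$ with equal sums, $x$ \emph{majorizes} $y$ if $\sum_{i\le m}y_i\le\sum_{i\le m}x_i$ for all $m$. In that case $\sum_i\varphi(y_i)\le\sum_i\varphi(x_i)$ for all convex $\varphi$ \cite{MOA}. Let $p$ be a density of mass $n$ on a compact interval, positive in its interior. Its \emph{quantile function} is the decreasing function $z$ on $[0,n]$ defined by $\int_{x\ge z(s)}p(x)\,dx=s$.

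\section{Background: Steady-States of Weakly Homogeneous Networks}\label{sec.back}

\subsection{Diffusively Coupled Networks}
Each vertex carries a SISO agent with steady-state input-output relation $k\subset\R^2$, and each edge carries a controller with relation $\gamma\subset\R^2$. The dynamics realizing these relations may vary across the network. As in \cite{SZ}, we allow a common constant exogenous input $w$. A \emph{steady-state} is a solution of
\begin{equation}\label{eq.ss}
\begin{gathered}
\zeta=\E^Ty,\qquad u=w\mathbf 1-\E\mu,\\
(u_i,y_i)\in k,\qquad(\zeta_e,\mu_e)\in\gamma .
\end{gathered}
\end{equation}
The following assumption is in force throughout.

\begin{assump}\label{as.1}
The relations $k$ and $\gamma$ are maximally monotone. There is $\rho>0$ such that $(u-u')(y-y')\ge\rho(y-y')^2$ for all $(u,y),(u',y')\in k$.
\end{assump}

This holds when the controllers are MEIP and the agents are output-strictly MEIP with index $\rho$. Convergence of such networks is treated in \cite{Burger}. Our results concern only the solutions of \eqref{eq.ss}. The steady-state output is unique, as the difference of two solutions satisfies $\rho\|\Delta y\|^2\le\Delta u^T\Delta y=-\Delta\mu^T\Delta\zeta\le0$.

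At a steady-state the mean of $u$ is $w$. The domain of $k$ is an interval, so there is $\beta$ with $(w,\beta)\in k$. This is the output of an uncoupled agent.

\subsection{The Repulsion of a Controller}
A maximally monotone relation contains a point of the form $(\zeta_0,-\zeta_0)$. Reversing all edges and reflecting $\gamma$ through the origin does not change the outputs, so we assume $\zeta_0\ge0$. By monotonicity,
\begin{equation}\label{eq.sign}
(\zeta,\mu)\in\gamma,\ \zeta<0\quad\Longrightarrow\quad\mu\le0 .
\end{equation}

\begin{defn}
The \emph{repulsion} of the controller is the nonincreasing function
\[
f(x)=\sup\big(\{0\}\cup\{-\mu:(\zeta,\mu)\in\gamma,\ \zeta\ge x\}\big),\quad x\ge0 .
\]
Its \emph{moment} is $\sigma=\int_0^\infty xf(x)\,dx$.
\end{defn}

\begin{defn}\label{def.classes}
The agents are \emph{linear} if $k$ is the line $u=\rho y$. The controllers are \emph{regular} if $\gamma$ is a continuous function on $\R$ with $\gamma(0)<0$. They are \emph{concave} if they are regular and $\min(\gamma,0)$ is concave on $[0,\infty)$.
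\end{defn}

Linear agents may have nonlinear dynamics, as in \cite[Example 1]{SZ}. For regular controllers $f=(-\gamma)_+$, so $\sigma$ is finite whenever $\gamma$ has a zero, and concavity means that $f$ is convex. For $b>0$, the controllers $\zeta-b$ and $\tanh\zeta-b$ are concave. The controller $\sat(\zeta-b)$ is not concave if $b>1$.

Replacing $(u,y,\mu)$ by $((u-w)/\rho,\,y-\beta,\,\mu/\rho)$ replaces $\sigma$ by $\sigma/\rho$. We therefore take $w=\beta=0$ and $\rho=1$ unless these symbols appear. With this normalization, $y_i>0$ implies $u_i\ge y_i$.

\section{Separation in Weakly Homogeneous Networks}\label{sec.main}
We first remove the graph from the problem and prove a comparison principle for what remains. We then derive the upper bounds and the extremal graph, and end with matching constructions.

\subsection{Cuts and a Comparison Principle}
We label the agents so that $y_1\ge\dots\ge y_n$, and write
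\[
\Phi_m(y)=\sum_{i\le m<j}f(y_i-y_j).
\]

\begin{lem}\label{lem.cut}
Every steady-state satisfies $\sum_iu_i=0$. If $y_m>y_{m+1}$, then $\sum_{i\le m}u_i\le\Phi_m(y)$.
\end{lem}
\begin{proof}
The first claim follows from $\mathbf 1^T\E=0$. Only edges joining some $i\le m$ to some $j>m$ contribute to $\sum_{i\le m}u_i$. An edge $e=(i,j)$ contributes $-\mu_e\le f(y_i-y_j)$. An edge $e=(j,i)$ contributes $\mu_e$, which is nonpositive by \eqref{eq.sign}.
\end{proof}

Given a nonincreasing vector $y\in\R^n$ and a nonincreasing function $z:[0,n]\to\R$, define
\begin{equation}\label{eq.D}
D(s)=\int_0^s\big(y_{\lceil t\rceil}-z(t)\big)\,dt .
\end{equation}
The function $D$ is convex on each $[i-1,i]$, so it attains its maximum at an integer. The next lemma bounds $\Phi_m(y)$ at such a point. Part (ii), for non-convex $f$, is the main technical step of the paper.

\begin{lem}\label{lem.contact}
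Suppose $D$ attains its maximum at an integer $m$ with $0<m<n$.
\begin{enumerate}
\item[(i)] Suppose the controllers are concave and $z(t)=y^\star_{\lceil t\rceil}$ for a strictly decreasing vector $y^\star$. Then $y_m>y_{m+1}$ and $\Phi_m(y)\le\Phi_m(y^\star)$.
\item[(ii)] Suppose $\sigma<\infty$ and $z$ is the quantile function of a density $p$ that is concave on its interval. Let $c=z(m)$. Then $y_m>c>y_{m+1}$ and
\[
\Phi_m(y)\le\theta\sigma\,p(c)^2,
\]
where $\theta=1$ for concave controllers and $\theta=2$ in general.
\end{enumerate}
\end{lem}

\begin{proof}
In case (i), fix $c\in(y^\star_{m+1},y^\star_m)$. In both cases, $D(m)\ge D(m\pm1)$ gives
\[
y_m\ge\int_{m-1}^m z>c>\int_m^{m+1}z\ge y_{m+1}.
\]
For $0<s<m$ and $0<t<n-m$, put
\begin{align*}
A(s)&=y_{\lceil m-s\rceil}-c,& A_0(s)&=z(m-s)-c,\\
B(t)&=c-y_{\lceil m+t\rceil},& B_0(t)&=c-z(m+t).
\end{align*}
These functions are nonnegative and nondecreasing, and $\Phi_m(y)=\iint f(A(s)+B(t))\,ds\,dt$. Maximality of $D(m)$ says that
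\begin{equation}\label{eq.dom}
\int_0^sA\ge\int_0^sA_0,\qquad\int_0^tB\ge\int_0^tB_0
\end{equation}
for all $s$ and $t$.

We use the Tomi\'c--Weyl inequality \cite{MOA}: \eqref{eq.dom} implies $\int\varphi(A)\le\int\varphi(A_0)$ for every continuous, convex, nonincreasing $\varphi\ge0$ on $[0,\infty)$. Indeed, $\int(r-A)_+=\max_s\,(rs-\int_0^sA)$, and $\varphi$ is a constant plus a positive mixture of the functions $(r-\cdot)_+$. Applying this in each variable proves (i).

We turn to (ii). Dividing $p$, $s$ and $t$ by $p(c)$ divides the double integral by $p(c)^2$, so we may assume $p(c)=1$. By concavity there is $\varepsilon$ such that, on the interval of $p$,
\[
p(c+a)\le1-\varepsilon a,\qquad p(c-b)\le1+\varepsilon b\qquad(a,b\ge0).
\]
Exchanging the roles of $A$ and $B$ if needed, we assume $\varepsilon\ge0$, with $1/\varepsilon=\infty$ if $\varepsilon=0$. Let $A_1$ be the inverse of $a\mapsto a-\varepsilon a^2/2$ on $[0,1/\varepsilon]$. Let $B_1$ be the inverse of $b\mapsto b+\varepsilon b^2/2$ on $[0,\infty)$. Then $A_0\ge A_1$ and $B_0\ge B_1$, so \eqref{eq.dom} holds with $A_1,B_1$ in place of $A_0,B_0$.

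\emph{Concave controllers.} The Tomi\'c--Weyl inequality and a change of variables bound the double integral by
\[
\int_0^\infty\!\!\int_0^\infty f(a+b)(1-\varepsilon a)_+(1+\varepsilon b)\,da\,db=\int_0^\infty fJ ,
\]
where $J(x)=x-\varepsilon^2x^3/6$ if $\varepsilon x\le1$, and $J(x)=x/2+1/(3\varepsilon)$ otherwise. In both cases $J(x)\le x$, which gives the bound $\sigma$.

\emph{General controllers.} We show that for every $r\ge0$,
\begin{equation}\label{eq.area}
\Omega=\{(s,t):A(s)+B(t)\le r\}\ \text{ has area at most }r^2 .
\end{equation}
This suffices. Let $r(\lambda)$ be the length of the interval $\{f>\lambda\}$. For $x>0$, $f(x)$ is at most the measure of $\{\lambda>0:x\le r(\lambda)\}$. Hence the double integral is at most $\int_0^\infty r(\lambda)^2d\lambda=2\sigma$.

We need an identity. Consider the density $1+\alpha a$ on $[0,\ell]$, where $\tau=\alpha\ell\ge-1$. Its mass is $M=\ell(1+\tau/2)$, and twice its mean is $x=\ell(1+2\tau/3)/(1+\tau/2)$. Expanding gives
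\begin{equation}\label{eq.moment}
x+\frac{\alpha x^2}{3}-M=\frac{\ell\tau^2(6+5\tau)}{54(2+\tau)^2}\ge0 .
\end{equation}

Assume $\Omega$ has positive area. It is a finite union of rectangles with a corner at the origin. Let $v$ be its height and $\omega(t)$ its width at height $t$. We take the nonincreasing step function $\omega$ to be right-continuous, with $\omega(v)=0$.

Let $\bar\omega$ be the greatest convex minorant of $\omega$ on $[0,v]$. It is piecewise linear and strictly decreasing, and it equals $\omega$ at the endpoints of each linear piece. On such a piece $[t',t'']$ we have $\omega\le\bar\omega(t')$, while the average of $\bar\omega$ is at least $\bar\omega(t')/2$. Therefore $|\Omega|\le2\int_0^v\bar\omega$.

Let $T$ be uniform on $(0,v)$ and let $X=\bar\omega(T)$, so that $(X,T)\in\Omega$ almost surely. Since $\bar\omega$ is convex and decreasing, the density of $X$ is a nonincreasing step function. Thus the law of $X$ is a finite mixture of uniform laws on intervals $(0,s_l)$, with some weights $\pi_l$. Put
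\[
x_l=\frac2{s_l}\int_0^{s_l}\!A_1,\quad x=\sum_l\pi_lx_l,\quad x'=\frac2v\int_0^v\!B_1 .
\]
By \eqref{eq.dom},
\[
r\ge\mathbb E[A(X)+B(T)]\ge(x+x')/2 .
\]
By \eqref{eq.moment} with $\alpha=\mp\varepsilon$, we have $s_l\le x_l-\varepsilon x_l^2/3$ and $v\le x'+\varepsilon x'^2/3$. Jensen's inequality now yields
\begin{align*}
|\Omega|&\le2v\,\mathbb E[X]=v\sum_l\pi_ls_l\\
&\le\Big(x'+\frac{\varepsilon x'^2}3\Big)\Big(x-\frac{\varepsilon x^2}3\Big)\\
&=\Big(x+\frac{\varepsilon xx'}3\Big)\Big(x'-\frac{\varepsilon xx'}3\Big)
\le\Big(\frac{x+x'}2\Big)^2\le r^2 .
\end{align*}
This proves \eqref{eq.area}.
\end{proof}

\subsection{The Cube-Root Law}
We now compare the outputs with a parabolic density.

\begin{thm}\label{thm.bound}
Suppose Assumption \ref{as.1} holds and $\sigma<\infty$. On every oriented graph with $n$ vertices, every steady-state satisfies
\[
\max_i|y_i-\beta|\le R:=(C\sigma n/\rho)^{1/3},
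\]
where $C$ is given by the following table.
\begin{center}
\begin{tabular}{l|cc}
 & concave controllers & any controllers\\\hline
linear agents & $3$ & $6$\\
any agents & $6$ & $12$
\end{tabular}
\end{center}
\end{thm}

\begin{proof}
We use the normalization $w=\beta=0$, $\rho=1$. Negating $u$ and $y$ and reversing all edges preserves $\zeta$, $\mu$ and the class of the agents. It therefore suffices to show $y_1\le R$. If $\sigma=0$, we run the argument with a positive number in its place and let that number tend to zero.

Let $\theta$ be as in Lemma \ref{lem.contact}, and let
\[
p(x)=\frac{R^2-x^2}{4\theta\sigma}
\]
on $[-R,R]$ for linear agents, and on $[0,R]$ for general agents. As $C=3\theta$ and $C=6\theta$ respectively, $p$ has mass $n$. Let $z$ be its quantile function. For $c=z(m)$,
\begin{equation}\label{eq.barrier}
\int_0^mz=\int_c^Rxp(x)\,dx=\theta\sigma\,p(c)^2 .
\end{equation}

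Let $\hat y=y$ for linear agents, and $\hat y_i=(y_i)_+$ for general agents. Form $D$ from $\hat y$ and $z$ as in \eqref{eq.D}. We claim that $D\le0$.

We have $D(0)=0$. In the linear case $D(n)=0$ as well. In the general case $\sum_iu_i=0$ forces $\hat y_n=0$, so $D(n)<D(n-1)$. A positive maximum would thus be attained at an integer $m$ with $0<m<n$.

By Lemma \ref{lem.contact}(ii), $\hat y_m>c>\hat y_{m+1}$. Hence $\hat y_i=y_i\le u_i$ for $i\le m$, and $y_j\le\hat y_j<c$ for $j>m$. Lemmas \ref{lem.cut} and \ref{lem.contact}(ii) give
\[
\sum_{i\le m}\hat y_i\le\sum_{i\le m}u_i\le\Phi_m(y)\le\Phi_m(\hat y)\le\theta\sigma\,p(c)^2 .
\]
By \eqref{eq.barrier} this means $D(m)\le0$, a contradiction. So $D\le0$, and in particular $y_1\le\int_0^1z\le R$.
\end{proof}

If $0\in\gamma(0)$, then $\sigma=0$, and we recover the consensus statement of \cite{SZ} under Assumption \ref{as.1}.

\subsection{The Extremal Graph}
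For linear agents and concave controllers, the best graph can be identified exactly. Consider the strictly convex program
\begin{equation}\label{eq.prog}
\min_{x_1\ge\dots\ge x_n}\ \frac12\|x\|^2-\sum_{i<j}\int_0^{|x_i-x_j|}f .
\end{equation}
Its objective is coercive, since $f\le f(0)$. Let $y^\star$ be its solution. Let $\G_n^\star$ be the graph with an edge $(i,j)$ whenever $i<j$ and $\gamma(y_i^\star-y_j^\star)<0$.

\begin{thm}\label{thm.extremal}
Suppose the agents are linear and the controllers are concave, with $\sigma$ finite or infinite. Then $y^\star$ is the steady-state output on $\G_n^\star$, and it majorizes the steady-state output on every oriented graph with $n$ vertices. The entries of $y^\star$ are distinct, and $\G_n^\star$ is weakly connected and has no nontrivial orientation-preserving automorphism.
\end{thm}

\begin{proof}
The objective in \eqref{eq.prog} is invariant under permutations, so $y^\star$ minimizes it over $\R^n$. Suppose $y_i^\star$ equals another entry. Then the directional derivatives for increasing and for decreasing $x_i$ have sum at most $-2f(0)<0$, which is impossible at a minimum. So the entries are distinct, and stationarity reads
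\[
y_i^\star=\sum_{j>i}f(y_i^\star-y_j^\star)-\sum_{j<i}f(y_j^\star-y_i^\star).
\]
This is \eqref{eq.ss} for $\G_n^\star$. Summing gives $\sum_iy_i^\star=0$ and $\sum_{i\le m}y_i^\star=\Phi_m(y^\star)$.

Let $y$ be the steady-state output on any graph, and form $D$ with $z(t)=y^\star_{\lceil t\rceil}$. Then $D(0)=D(n)=0$. If $D$ had a positive maximum at an integer $m$, Lemmas \ref{lem.cut} and \ref{lem.contact}(i) would give
\[
\sum_{i\le m}y_i\le\Phi_m(y)\le\Phi_m(y^\star)=\sum_{i\le m}y_i^\star,
\]
a contradiction. Hence $y^\star$ majorizes $y$.

For $0<m<n$ we have $\Phi_m(y^\star)=\sum_{i\le m}y_i^\star>0$, so $f(y_m^\star-y_{m+1}^\star)>0$. Thus the acyclic graph $\G_n^\star$ contains the path $1\to2\to\dots\to n$. This is its only directed Hamiltonian path, so every automorphism fixes it.
\end{proof}

In particular, $\G_n^\star$ maximizes $y_1$, the spread $y_1-y_n$, and $\sum_i\varphi(y_i)$ for every convex $\varphi$.

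\subsection{Attainable Output Profiles}
We next construct graphs whose outputs follow a given profile. The construction does not need concavity. It covers the agents $u=g(y)$, where
\[
g(y)=\min(y,\Lambda y),\qquad\Lambda\ge1 .
\]
These satisfy Assumption \ref{as.1} with $\rho=1$, and are linear for $\Lambda=1$. With regular controllers, a steady-state exists on every graph, since $g(y)+\E\gamma(\E^Ty)$ is the gradient of a strongly convex function.

\begin{lem}\label{lem.build}
Suppose the controllers are regular and the agents are $u=g(y)$. Fix a finite $\sigma_0$ with $0<\sigma_0\le\sigma$, and let $L=(\sigma_0n)^{1/3}$. Let $Q\in C^2[0,1]$, and put $\kappa=-Q'$ and $S(s)=\int_0^sg(Q)$. Assume that $S(1)=0$, and that $\kappa>0$ and $S\kappa^2<1$ on $[0,1]$. Then there are weakly connected oriented graphs on $n$ vertices whose outputs satisfy
\[
\sum_i|y_i-LQ(i/n)|=o(nL)\qquad(n\to\infty).
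\]
\end{lem}

\begin{proof}
Put $x_i=LQ(i/n)$. We build a flow that nearly balances $x$, round it to a graph, and then bound the error.

\emph{The flow.} Note that $S$ is concave, so $S\ge0$. Choose a $C^1$ function $h\ge0$ with compact support in $(0,\infty)$, such that $h<f$ on this support and $\sigma_1:=\int th(t)\,dt>\sigma_0\max S\kappa^2$. For $i<j$, define
\begin{align*}
\Psi(s,\tau)&=\frac{\sigma_0}{\sigma_1}S(s)\kappa(s)^2h(\kappa(s)\tau),\\
\phi_{ij}&=\Psi\Big(\frac{i+j}{2n},\frac{L(j-i)}n\Big).
\end{align*}
The function $\Psi$ is $C^1$, vanishes for $\tau$ beyond some $\tau_0$, and satisfies $\int_0^\infty\tau\Psi(s,\tau)\,d\tau=\sigma_0S(s)$.

If $\phi_{ij}=\Psi(s,\tau)>0$, then $x_i-x_j=\kappa(s)\tau+O(1/L)$ and $\phi_{ij}\le h(\kappa(s)\tau)$. Since $f$ is continuous and exceeds $h$ on the support of $h$, for large $n$ we get
\begin{equation}\label{eq.cap}
0\le\phi_{ij}\le f(x_i-x_j)\qquad\text{for all }i<j .
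\end{equation}

Let $\tau_0n/L<i<n-\tau_0n/L$ and $s=i/n$. By the mean value theorem and a Riemann sum with step $L/n$, the net outflow at $i$ is
\begin{align*}
&\sum_{1\le l\le\tau_0n/L}\Big[\Psi\Big(s+\frac l{2n},\frac{Ll}n\Big)-\Psi\Big(s-\frac l{2n},\frac{Ll}n\Big)\Big]\\
&\quad=\frac n{L^2}\Big(\int_0^\infty\tau\,\partial_s\Psi(s,\tau)\,d\tau+o(1)\Big)\\
&\quad=LS'(s)+o(L)=g(x_i)+o(L),
\end{align*}
uniformly in $i$. There are $O(n/L)$ other vertices. Each meets $O(n/L)$ nonzero flows, and these have size $O(1/L)$ because $S(0)=S(1)=0$. Its net outflow is therefore $O(n/L^2)=O(L)$. Altogether, the vector of net outflows is within $o(nL)$ of $g(x)$ in the $\ell^1$ norm.

\emph{Rounding.} We use standard cycle cancelling. Call a pair \emph{fractional} if both inequalities in \eqref{eq.cap} are strict. While the fractional pairs contain an undirected cycle, push flow around it until one of its pairs stops being fractional. This preserves \eqref{eq.cap} and the net outflows, and it ends with at most $n-1$ fractional pairs.

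Let $\G$ consist of all $(i,j)$ with $\phi_{ij}=f(x_i-x_j)>0$, together with all $(i,i+1)$. The flow $-\gamma(\E^Tx)$ on $\G$ differs from $\phi$ on at most $2n$ pairs, by $O(1)$ on each. Hence $\xi=g(x)+\E\gamma(\E^Tx)$ satisfies $\|\xi\|_1=o(nL)$.

\emph{The error.} We use the usual $\ell^1$ contraction argument. The steady-state output on $\G$ satisfies $g(y)+\E\gamma(\E^Ty)=0$. Subtract this from the definition of $\xi$, and take the inner product with the vector $\mathrm{sign}(x-y)$. Each edge contributes a nonnegative term, as $\gamma$ is monotone. Thus
\[
\|x-y\|_1\le\|g(x)-g(y)\|_1\le\|\xi\|_1 .
\]
Finally, sorting $y$ does not increase its $\ell^1$ distance from the sorted vector $x$.
\end{proof}

\begin{defn}
Let $0<\sigma<\infty$. The \emph{profile} of a sorted output $y\in\R^n$ is $Q_n(s)=y_{\lceil ns\rceil}/(\sigma n)^{1/3}$, for $s\in(0,1)$. A nonincreasing integrable function $Q$ on $(0,1)$ is \emph{attainable} if there are oriented graphs $\G_n$ on $n$ vertices whose steady-state profiles tend to $Q$ in $L^1$.
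\end{defn}

\begin{thm}\label{thm.profile}
Suppose the agents are linear, the controllers are concave, and $\sigma<\infty$. A nonincreasing integrable $Q$ is attainable if and only if $\int_0^1Q=0$, $Q$ is locally Lipschitz on $(0,1)$, and
\begin{equation}\label{eq.profile}
Q'(s)^2\int_0^sQ\le1\qquad\text{for almost every }s .
\end{equation}
\end{thm}

\begin{proof}
Write $L=(\sigma n)^{1/3}$ and $S(s)=\int_0^sQ$. By Lemma \ref{lem.cut}, attainable profiles have $S(1)=0$. The profile $Q=0$ is attained by graphs with no edges. So we may assume $S(1)=0$ and $S>0$ on $(0,1)$.

\emph{Necessity.} Let $Q_n\to Q$, so that $S_n(s)=\int_0^sQ_n$ tends to $S$ uniformly. Fix $[s_0,s_1]\subset(0,1)$ and $b>0$ with $S>1/b^2$ on this interval. We claim that $S(s)+bs^2/2$ is convex there. Then $Q$ is $b$-Lipschitz on $(s_0,s_1)$, and shrinking the interval gives \eqref{eq.profile}.

Suppose the claim fails. After passing to a subinterval, there is $a\in\R$ such that the maximum of $S(s)+bs^2/2-as$ exceeds its values at both endpoints. Let $n_0=\lceil ns_0\rceil$ and $n_1=\lfloor ns_1\rfloor$. We compare the block $(y_{n_0+1},\dots,y_{n_1})$ with $z(t)=L(a-bt/n)$ on $[n_0,n_1]$. Up to a shift of the index, $z$ is the quantile function of the constant density $n/(bL)$.

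The corresponding function $D$, at $t=ns$, equals $nL(S_n(s)+bs^2/2-as)$ plus a constant. So there is $\eta>0$ such that, for large $n$, it has an integer maximizer $m$ at distance at least $\eta n$ from $n_0$ and $n_1$. By Lemma \ref{lem.contact}(ii), $y_m>c=z(m)>y_{m+1}$, and the pairs inside the block contribute at most $\sigma n^2/(bL)^2=nL/b^2$ to $\Phi_m(y)$.

Applying \eqref{eq.dom} to each full side of the block shows that $y_{n_0+1}-c$ and $c-y_{n_1}$ are at least $b\eta L/2$. Hence every other pair $i\le m<j$ has $y_i-y_j\ge b\eta L/2$. Also $x^2f(x)\le\frac83\int_{x/2}^xtf(t)\,dt\to0$ as $x\to\infty$. These pairs therefore contribute $o(n^2/L^2)=o(nL)$. Lemma \ref{lem.cut} now gives $S_n(m/n)\le1/b^2+o(1)$, contradicting the choice of $b$.

\emph{Sufficiency.} By a diagonal argument, the set of attainable profiles is closed in $L^1$. It suffices to approximate $Q$ by profiles satisfying the hypotheses of Lemma \ref{lem.build} with $\Lambda=1$ and $\sigma_0=\sigma$.

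A profile of mean zero is determined by $\kappa=-Q'$, through
\[
S(s)=\int_0^1\min(s,t)\big(1-\max(s,t)\big)\kappa(t)\,dt .
\]
In particular, $S$ is monotone in $\kappa$, the function $t(1-t)\kappa(t)$ is integrable, and $\|Q-\tilde Q\|_1\le2\int t(1-t)|\kappa-\tilde\kappa|\,dt$.

For small $\delta>0$, let $\kappa_1=(1-\delta)\kappa$ on $[\delta,1-\delta]$ and $\kappa_1=0$ elsewhere. Then $\kappa_1$ is bounded, $S\kappa_1^2\le(1-\delta)^2$, and the associated function $S_1$ is at most $S$. Mollify $\kappa_1$ to obtain $\kappa_2$. For a small enough radius, continuity of $S$ gives $S\kappa_2^2\le1-\delta$, and $S_2$ is uniformly close to $S_1$. Hence $S_2\kappa_2^2<1$ on $[0,1]$. Adding a small positive constant to $\kappa_2$ preserves this inequality. The resulting profile satisfies the hypotheses of Lemma \ref{lem.build}, and it can be made arbitrarily close to $Q$.
\end{proof}

Flat parts of $Q$ describe large groups of agents whose outputs agree up to $o(n^{1/3})$. Such groups are allowed, but jumps between them are not. Inequality \eqref{eq.profile} gives the exact density of intermediate agents needed to hold two groups apart.

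\subsection{Optimality of the Constants}
For fixed components, let $M_n$ be the largest steady-state output over all oriented graphs on $n$ vertices.

\begin{thm}\label{thm.sharp}
None of the four constants in Theorem \ref{thm.bound} can be decreased. Moreover, for linear agents:
\begin{enumerate}
\item[(i)] For every concave controller with $\sigma<\infty$, we have $M_n\sim(3\sigma n)^{1/3}$.
\item[(ii)] For a regular controller, $M_n=O(n^{1/3})$ if and only if $\sigma<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Take any regular controller and the agents $u=g(y)$. Let $V(x)=\int_0^xg$. For small $\delta>0$, consider the density $q=(\lambda-V)/2$ on the interval $\{V\le\lambda-\delta\}$, with $\lambda$ chosen so that its mass is $1$. Its quantile function $Q$ is $C^2$, with $\kappa=1/q(Q)$. Furthermore,
\[
S(s)=\int_{Q(s)}^{Q(0)}V'q=q(Q(s))^2-\delta^2/4 .
\]
So $S(1)=0$ and $S\kappa^2<1$. Lemma \ref{lem.build} gives $\liminf M_n^3/n\ge\sigma_0Q(0)^3$. For $\delta=0$, the mass of $q$ is $Q(0)^3(1+\Lambda^{-1/2})/6$. Letting $\delta\to0$, we obtain
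\[
\liminf_{n\to\infty}\frac{M_n^3}n\ge\frac{6\sigma_0}{1+\Lambda^{-1/2}}
\]
for every finite $\sigma_0\le\sigma$. With $\Lambda=1$ and Theorem \ref{thm.bound}, this proves (i) and (ii). Letting $\Lambda\to\infty$ shows that $6$ is optimal for general agents and concave controllers.

For the second column of the table, take
\[
\gamma(\zeta)=\tfrac14\sat\big((\zeta-1-\delta)/\delta\big).
\]
Then $\gamma(1)=-1/4$ and $\sigma\le(1+\delta)^2/8$. Fix an integer $N$. For each integer $j$ with $|j|<N$, create a layer of $N_j=N^2-j^2$ agents. Draw an edge from every agent of layer $j+1$ to every agent of layer $j$.

If each layer $j$ has output $j$, then each of its agents receives the input $(N_{j-1}-N_{j+1})/4=j$. This is therefore the steady-state for linear agents. As $n=(4N^3-N)/3$,
\[
\frac{y_1^3}{\sigma n}\ge\frac{6(1-1/N)^3}{(1+\delta)^2}.
\]

Finally, keep only the layers $j\ge0$ and use the agents $y=u_+$, which satisfy Assumption \ref{as.1} with $\rho=1$. Layer $0$ now receives a negative input, so its output is still $0$, and the same outputs form a steady-state. Now $n\sim2N^3/3$, so $y_1^3/(\sigma n)\ge12/(1+\delta)^2-o(1)$. Letting $N\to\infty$ and $\delta\to0$ completes the proof.
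\end{proof}

The layered graphs are chains of complete bipartite graphs, and their layers are exactly the exchangeability classes of \cite{SZ}. Thus symmetric, clustered networks approach the best constant over all controllers, whereas for linear agents and concave controllers the extremal network has $n$ distinct outputs.

\section{Case Studies}\label{sec.cases}

\subsection{The Cluster Synthesis Example of \cite{SZ}}
That example uses agents $1/(s+1)$ and controllers $\gamma(\zeta)=\zeta-1.2$, and obtains a spread of $1$ with five agents. For these components, \eqref{eq.prog} is solved by
\[
y^\star=\tfrac3{35}\,(11,\,5,\,0,\,-5,\,-11),
\]
as one checks from the stationarity equations. The graph $\G_5^\star$ has the seven edges $(i,j)$ with $1\le j-i\le2$. By Theorem \ref{thm.extremal}, the largest spread on five agents is exactly $66/35$.

Here $\sigma=1.2^3/6=0.288$, so the spread on $n$ agents is at most $2(0.864\,n)^{1/3}$. For instance, no graph with fewer than $145$ agents places two clusters $10$ units apart.

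\subsection{Tournaments and Ratings}
For linear agents and $\gamma\equiv-1$, the output of an agent is its out-degree minus its in-degree. The graph $\G_n^\star$ is the transitive tournament, and Theorem \ref{thm.extremal} gives the necessity of Landau's inequalities \cite{Landau}.

For $\gamma(\zeta)=-1/(1+e^\zeta)$, the steady-state output minimizes
\[
\frac\rho2\|y\|^2+\sum_{(i,j)}\log\big(1+e^{y_j-y_i}\big).
\]
It is the vector of regularized Bradley--Terry ratings when each pair plays at most once. The controller is concave, with $\sigma=\pi^2/12$. Hence the ratings of the transitive tournament majorize those of every schedule and outcome. No rating exceeds $(\pi^2n/(4\rho))^{1/3}$, and this bound is asymptotically attained.

\subsection{A Controller with No Extremal Graph}
Concavity cannot be dropped from Theorem \ref{thm.extremal}. Take three linear agents and $\gamma(\zeta)=\sat(\zeta-4)$. The outward and inward stars have outputs $(2,-1,-1)$ and $(1,1,-2)$. A vector majorizing both has $y_1\ge2$ and $y_3\le-2$. An edge between agents $1$ and $3$ would then contribute at most $0$ to $u_1$, and an edge between agents $1$ and $2$ at most $1$. So no graph produces such a vector.

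\section{Conclusion}
We studied how far the graph alone can separate identical output-strictly passive agents. For controllers with finite moment, the separation is at most of order $n^{1/3}$, and we found the best constant in four classes of components. For linear agents and concave controllers, we identified an extremal graph for every $n$ and, when the moment is finite, all attainable profiles. For linear agents and an individual regular controller that is not concave and has finite moment, our results place the limit points of $M_n^3/(\sigma n)$ in $[3,6]$ but do not determine them. This remains open, as does the case of vector-valued outputs.

\end{document}
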